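\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\hM}{\widehat M}

\begin{document}
\title{Max-Norm Regularization and the Price of\\ Dependent Sampling in Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the completion of a bounded rank-$r$ matrix, with $d$ rows and columns in total, from $n$ noisy entries drawn independently from an unknown distribution $\Pi$. Let $\chi^2$ be the sum of the $r^2$ largest squared canonical correlations between the row index and the column index. Under sub-Gaussian noise, and given upper bounds on the rank, the entries and the noise level, a weighted blockwise version of the hybrid max-norm and nuclear-norm estimator has squared $L_2(\Pi)$ error at most
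\[
\frac{rd}{n}+\min(1,\chi)\sqrt{\frac{rd}{n}},
\]
up to logarithmic factors. It runs in polynomial time and needs neither incoherence nor lower bounds on the sampling probabilities. We also prove a lower bound for low-degree estimators, a standard proxy for efficient algorithms. For square matrices with standard Gaussian noise or binary responses, $rd\le n\le d^{26/25}$ and degree at most $d^{1/25}$, the two bounds agree up to logarithms for every prescribed profile of correlations bounded by $\sqrt{d/n}$. Exhaustive search attains the rate $rd/n$, up to a logarithm, for every $\Pi$, so the second term is not a statistical cost.
\end{abstract}

\section{Introduction}

Suppose that $M^0\in\RR^{d_1\times d_2}$ has rank at most $r$ and bounded entries. We observe $n$ noisy entries, at positions drawn from an unknown distribution $\Pi=(\pi_{ij})$, and we want to predict further entries drawn from $\Pi$. Put $d=d_1+d_2$ and $\varepsilon_n=rd/n$. Logarithmic factors are ignored in this section.

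Convex methods come with two kinds of guarantees. Nuclear-norm regularization attains the \emph{fast rate} $\varepsilon_n$ when $\Pi$ is close to uniform \cite{KLT,Klopp}. A weighted version does so for product distributions whose marginals are bounded below by a multiple of the uniform ones \cite{NW}. The max-norm \cite{FS,CZ} and the smoothed weighted nuclear-norm \cite{FSSS} tolerate every $\Pi$, but with noise their guarantee is the \emph{slow rate} $\sqrt{\varepsilon_n}$. If computation is not a concern, the fast rate is available for every $\Pi$ \cite{MA}.

Fang, Liu, Toh and Zhou \cite{FLTZ} sought an efficient estimator that is both fast and robust. They combined an entrywise bound, the max-norm and the nuclear-norm. Assuming $\pi_{ij}\gtrsim1/(d_1d_2)$, they proved a slow-rate bound for one choice of the penalty. For another choice they proved a bound whose leading term is the fast rate when the marginals are nearly uniform. This leaves the basic questions open. Which feature of $\Pi$ decides whether the fast rate can be reached efficiently? What happens between the two rates? Could a different method do better?

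Our answer is in terms of the dependence between the row index and the column index. Let $\rho_1\ge\rho_2\ge\cdots$ be their canonical correlations under $\Pi$, and put
\[
\chi_r^2=\rho_1^2+\cdots+\rho_{r^2}^2 .
\]
We prove two results.

First, for every $\Pi$, a weighted blockwise form of the hybrid estimator has error at most
\begin{equation}\label{eq:rate}
\varepsilon_n+\min(1,\chi_r)\sqrt{\varepsilon_n}
\end{equation}
under sub-Gaussian noise (Theorem~\ref{thm:up}). Its tuning uses bounds on the rank, the entries and the noise, and no knowledge of $\Pi$. Thus uneven marginals cost nothing by themselves, and the fast rate holds whenever $\chi_r^2\lesssim\varepsilon_n$. The proof uses all three ingredients of the hybrid. The entrywise bound handles the leading $r^2$ correlations, and the product of the max-norm and the nuclear-norm handles the rest.

Second, low-degree estimators cannot improve on \eqref{eq:rate} in the following regime (Theorem~\ref{thm:low}). The matrix is square, $rd\le n\le d^{26/25}$, the degree is at most $d^{1/25}$, and the responses are Gaussian or binary. Prescribe any non-increasing sequence of upper bounds on the $\rho_k$, none larger than $\sqrt{d/n}$. Then the worst-case risk over the resulting class is at least \eqref{eq:rate}, evaluated at that sequence. In this regime the threshold $\chi_r^2\asymp\varepsilon_n$ and the cutoff at $r^2$ correlations are both sharp. The value $\sqrt{d/n}$ is the size of the spurious correlations produced by uniform sampling. So dependence no stronger than sampling noise already prevents such estimators from reaching the fast rate when $r$ is large.

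The closest upper bounds we know of use a spectral gap, or the spectral distance of the sampling pattern from a rank-one matrix \cite{HSS,BJ,FNPPW}. Our Lemma~\ref{lem:key} refines the inequality behind \cite{HSS}, and our weights within a block are those of \cite{FSSS}. The hardness results of \cite{HMRW} require the output to have low rank, whereas we do not. A gap between fast and slow rates is known in sparse regression \cite{ZWJ}. Our lower bound belongs to the low-degree framework \cite{HS,SchW}. Its proof adapts the dual certificates for block models of \cite{SW,CMSW}. Such a bound is evidence of computational hardness and does not cover all polynomial-time algorithms; see \cite{BHJK}.

\medskip\noindent{\bf Notation.} We write $[k]=\{1,\dots,k\}$ and $\ell=\log(nd)$. The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. For a nonnegative matrix $\Gamma$, let $\|A\|_\Gamma^2=\sum\Gamma_{ij}A_{ij}^2$. The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

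\medskip\noindent{\bf Paper Organization.} Section~\ref{sec:pre} sets up the problem and proves the main inequality. Section~\ref{sec:alg} describes the estimator. Section~\ref{sec:thm} proves the upper and lower bounds, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

We observe $n\ge2$ i.i.d.\ triples $Z_t=(i_t,j_t,Y_t)$, where $(i_t,j_t)\sim\Pi$ and, for some $\sigma>0$,
\begin{equation}\label{eq:noise}
\E\big[\exp\{u(Y_t-M^0_{i_tj_t})\}\mid i_t,j_t\big]\le e^{u^2\sigma^2/2}\qquad\text{for all }u\in\RR .
\end{equation}
The loss is $\|\hM-M^0\|_\Pi^2$. Two examples with $\sigma=1$ are the \emph{Gaussian model}, in which the noise is $N(0,1)$, and the \emph{binary model}, in which $Y_t\in\{-1,1\}$ has conditional mean $M^0_{i_tj_t}$.

For a pair $w=(w^1,w^2)$ of positive row and column weights, let $\|A\|_{F,w}$ and $\|A\|_{*,w}$ be the Frobenius and nuclear norms of $\big((w^1_iw^2_j)^{1/2}A_{ij}\big)$. With minima over all factorizations $A_{ij}=\langle u_i,v_j\rangle$,
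\[
\|A\|_{\max}=\min\,\max_i\|u_i\|\max_j\|v_j\|,\qquad
\|A\|_{*,w}=\min\Big(\sum_iw^1_i\|u_i\|^2\sum_jw^2_j\|v_j\|^2\Big)^{1/2}.
\]
Hence $\|A\|_{*,w}$ is increasing in the weights, and it is at most $\|A\|_{\max}$ if both weight vectors sum to one. We also use the bound $\|A\|_{\max}\le\sqrt{\operatorname{rank}A}\,\|A\|_\infty$ of \cite{LMSS}.

\begin{defi}
Let $p,q$ be the marginals of $\Pi$. The \emph{canonical correlations} $\rho_1(\Pi)\ge\rho_2(\Pi)\ge\cdots$ are the singular values, padded with zeros, of
\[
Q(\Pi)=\big((\pi_{ij}-p_iq_j)/\sqrt{p_iq_j}\big),
\]
where rows and columns of probability zero are omitted. For any matrix $Q$, let $\|Q\|_{(r)}$ be the Euclidean norm of its $r^2$ largest singular values. We put $\chi_r(\Pi)=\|Q(\Pi)\|_{(r)}$.
\end{defi}

Equivalently, $1,\rho_1,\rho_2,\dots$ are the singular values of $(\pi_{ij}/\sqrt{p_iq_j})$. The functional $\|\cdot\|_{(r)}$ is a norm. It dominates the spectral norm, equals it in rank one, and does not increase on passing to a submatrix. Note that $\chi_r\le r\rho_1$, and that $\chi_r^2$ is at most the chi-square divergence of $\Pi$ from $pq^T$.

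\begin{lem}\label{lem:key}
Let $\Lambda$ be a real matrix, and suppose that $Q=\big(\Lambda_{ij}/(w^1_iw^2_j)^{1/2}\big)$ satisfies $\|Q\|_{(r)}\le\beta$. Then for every $A$,
\[
\Big|\sum_{i,j}\Lambda_{ij}A_{ij}^2\Big|\le\beta\Big(\|A\|_\infty\|A\|_{F,w}+\frac1r\|A\|_{\max}\|A\|_{*,w}\Big).
\]
\end{lem}

\begin{proof}
The sum equals $\langle Q,T\rangle$, where $T_{ij}=(w^1_iw^2_j)^{1/2}A_{ij}^2$. Clearly $\|T\|_F\le\|A\|_\infty\|A\|_{F,w}$. Take a factorization $(u_i,v_j)$ of $A$ that is optimal for the max-norm, and a second one $(u'_i,v'_j)$ that is optimal for $\|\cdot\|_{*,w}$. Since $A_{ij}^2=\langle u_i\otimes u'_i,v_j\otimes v'_j\rangle$, we get the classical Schur multiplier bound $\|T\|_*\le\|A\|_{\max}\|A\|_{*,w}$. Write $Q=Q_1+Q_2$, where $Q_1$ retains the top $r^2$ singular values. Then $\|Q_1\|_F\le\beta$ and $\|Q_2\|\le\beta/r$, and the claim follows.
\end{proof}

We recall the statistical benchmark in the Gaussian and binary models, for $\|M^0\|_\infty\le1$ and $\varepsilon_n\le1$. Rounding the factors gives a $1/n$-net, in $\|\cdot\|_\infty$, of the bounded rank-$r$ matrices, with log-cardinality $O(rd\ell)$. Least squares over this net has risk $O(\ell\varepsilon_n)$ for every $\Pi$; compare \cite{MA}. Conversely, if $r\le d_1=d_2$ and $\Pi$ is uniform, then every estimator has
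\begin{equation}\label{eq:minimax}
\sup_{M^0}\E\|\hM-M^0\|_\Pi^2\ge c\,\varepsilon_n
\end{equation}
\cite{KLT}. This is Assouad's lemma applied to matrices with entries $\pm c'\sqrt{\varepsilon_n}$ and $r$ groups of identical columns.

\begin{defi}
An estimator has \emph{degree at most $L$} if each of its entries is a finite sum of functions, each depending on at most $L$ of the observations and square integrable for every $(\Pi,M^0)$.
\end{defi}

The functions may be arbitrary otherwise. The class contains every polynomial of degree $L$ in the matrix of counts and the matrix of summed responses.

\section{Algorithm}\label{sec:alg}

The inputs are $\sigma$, a bound $r\ge1$ on the rank, and a bound $\alpha$ on $\|M^0\|_\infty$. Put $R=\alpha\sqrt r$ and $\tau=C_0\ell/n$, where $C_0$ is a sufficiently large absolute constant. Smoothing the weights of a nuclear-norm controls the noise under every $\Pi$, but it overpenalizes rarely sampled rows and columns. We therefore smooth only among rows, or columns, of similar frequency.

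\begin{enumerate}
\item Compute the row frequencies $\tilde p_i$ in the first $\lfloor n/2\rfloor$ observations. Discard the rows with $\tilde p_i<\tau$. Group the others according to the interval $[2^k\tau,2^{k+1}\tau)$ that contains $\tilde p_i$. Treat the columns likewise.
\item A \emph{block} $B=I\times J$ is the product of a row group and a column group. Let $d_B=|I|+|J|$, and let $m=m_B$ be the number of the remaining observations that fall in $B$. Discard $B$ if $m<C_0d_B\ell$.
\item For each retained block, let $\hat p,\hat q$ be the marginal frequencies of its $m$ observations. Put
\[
\hat w^1_i=\frac12\Big(\hat p_i+\frac1{|I|}\Big),\qquad
\hat w^2_j=\frac12\Big(\hat q_j+\frac1{|J|}\Big),\qquad
\mu=28\sigma\sqrt{\frac{d_B\ell}{m}} .
\]
Summing over these $m$ observations, compute
\begin{equation}\label{eq:est}
\hM_B\in\mathop{\rm argmin}_{M\in\RR^{I\times J}:\ \|M\|_\infty\le\alpha,\ \|M\|_{\max}\le R}\ \frac1m\sum_t(Y_t-M_{i_tj_t})^2+\mu\|M\|_{*,\hat w}.
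\end{equation}
\item Return the matrix $\hM$ that equals $\hM_B$ on each retained block and is zero elsewhere.
\end{enumerate}

\begin{rmk}
Problem \eqref{eq:est} is the constrained hybrid estimator analyzed in \cite{FLTZ}, with weights. It is a semidefinite program with two positive semidefinite matrices, one for each norm, that share the off-diagonal block $M$. We keep them separate because the two norms may be attained at different factorizations. There are $O(\ell^2)$ blocks. The proof below shows that solving each program to additive accuracy $\xi$ adds only $O(\xi)$ to the error bound. Hence the guarantee is attained in polynomial time.
\end{rmk}

\section{Theoretical Properties}\label{sec:thm}

\subsection{Upper Bound}

The theorem allows $\Pi$ to be changed by bounded factors before its dependence is measured. One may always take $\Pi'=\Pi$ and $\kappa=1$.

\begin{thm}\label{thm:up}
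Assume \eqref{eq:noise}, $\operatorname{rank}M^0\le r$ and $\|M^0\|_\infty\le\alpha$. Let $\Pi$ be arbitrary, and let $\Pi'$ be any distribution with $\kappa^{-1}\Pi'\le\Pi\le\kappa\Pi'$ entrywise. With probability at least $1-1/n$, and also in expectation,
\[
\|\hM-M^0\|_\Pi^2\le C_\kappa\bigg\{(\alpha^2\ell^4+\sigma^2\ell^2)\frac{rd}{n}
+\alpha\sigma\ell^2\min\{1,\chi_r(\Pi')\}\sqrt{\frac{rd}{n}}\bigg\},
\]
where $C_\kappa$ depends only on $\kappa$.
\end{thm}

We first analyze one retained block. Given the first half of the data and $m$, its observations are i.i.d.\ with position law $\Gamma=\Pi(\cdot\mid B)$. Let $\hat\Gamma$ be their empirical position law. Define $w$ as $\hat w$ was defined, but from the marginals of $\Gamma$. Put $\zeta=R^2d_B\ell^3/m$. The following lemma is an optimistic-rate bound of the kind found in \cite{SST,FS}. Appendix~\ref{app} gives a direct proof.

\begin{lem}\label{lem:dev}
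With probability at least $1-e^{-5\ell}$, every $A$ with $\|A\|_{\max}\le2R$ satisfies $\|A\|_\Gamma^2\lesssim\|A\|_{\hat\Gamma}^2+\zeta$.
\end{lem}

\begin{prp}\label{prp:block}
Let $\Delta=\hM_B-M^0_B$. With conditional probability at least $1-3e^{-5\ell}$, both of the following hold.
\begin{itemize}
\item[(i)] $\|\Delta\|_\Gamma^2\lesssim\mu R+\zeta$.
\item[(ii)] If every $A\in\RR^{I\times J}$ satisfies
\begin{equation}\label{eq:rsc}
\|A\|_{F,w}^2\le\kappa_1\Big(\|A\|_\Gamma^2+\beta\|A\|_\infty\|A\|_{F,w}+\frac\beta r\|A\|_{\max}\|A\|_{*,w}\Big),
\end{equation}
then $\|\Delta\|_\Gamma^2\le C_{\kappa_1}(r\mu^2+\beta\mu R+\zeta)$.
\end{itemize}
\end{prp}

\begin{proof}
We use three events, each of probability at least $1-e^{-5\ell}$. The first is that of Lemma~\ref{lem:dev}. The second is $w/2\le\hat w\le2w$, which follows from Bernstein's inequality because $m\ge C_0d_B\ell$. For the third, condition on the positions and write
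\[
\Sigma=\sum_t(Y_t-M^0_{i_tj_t})E_t,\qquad E_t=\frac{e_{i_t}e_{j_t}^T}{m(\hat w^1_{i_t}\hat w^2_{j_t})^{1/2}} .
\]
The matrices $\sum E_tE_t^T$ and $\sum E_t^TE_t$ are diagonal, with entries at most $4d_B/m$. The matrix series inequality of \cite{Tropp}, whose proof uses only the moment generating function bound \eqref{eq:noise}, gives
$\PP(\|\Sigma\|>u)\le d_B\exp\{-mu^2/(8\sigma^2d_B)\}$.
The third event is $\|\Sigma\|\le\mu/4$.

Put $H=\|\Delta\|_{*,\hat w}$ and $F=\|\Delta\|_{F,\hat w}$. Since $M^0_B$ is feasible in \eqref{eq:est},
\begin{equation}\label{eq:basic}
\|\Delta\|_{\hat\Gamma}^2\le\frac\mu2H+\mu\big(\|M^0_B\|_{*,\hat w}-\|\hM_B\|_{*,\hat w}\big).
\end{equation}
The right side is at most $2\mu R$, so Lemma~\ref{lem:dev} gives (i).

For (ii), let $\bar M$ and $\bar\Delta$ be $M^0_B$ and $\Delta$ with entries multiplied by $(\hat w^1_i\hat w^2_j)^{1/2}$. Write $\bar\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ is the compression of $\bar\Delta$ to the orthogonal complements of the column and row spaces of $\bar M$. Then $\|\bar M+\Delta_2\|_*=\|\bar M\|_*+\|\Delta_2\|_*$, and $\|\Delta_1\|_*\le\sqrt{2r}F$ because $\Delta_1$ has rank at most $2r$. So the difference of norms in \eqref{eq:basic} is at most $2\sqrt{2r}F-H$. By Lemma~\ref{lem:dev},
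\[
S:=\|\Delta\|_\Gamma^2+\mu H\lesssim\mu\sqrt rF+\zeta .
\]
From here on, constants may depend on $\kappa_1$. Apply \eqref{eq:rsc} to $\Delta$, using $\hat w\asymp w$, $\|\Delta\|_\infty\le2\alpha$ and $\|\Delta\|_{\max}\le2R$. This gives $F^2\lesssim\|\Delta\|_\Gamma^2+\beta^2\alpha^2+\beta RH/r$. Since $R=\alpha\sqrt r$,
\[
S\lesssim\beta\mu R+\sqrt{(r\mu^2+\beta\mu R)S}+\zeta .
\]
Solving for $S$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Constants may depend on $\kappa$, and we write $\chi=\chi_r(\Pi')$. By Bernstein's inequality, with probability at least $1-e^{-5\ell}$ we have $|\tilde p_i-p_i|\le p_i/2+\tau/4$ for all rows, and likewise for all columns. Then each discarded row or column has probability at most $3\tau$, so together they contribute at most $3\alpha^2d\tau$ to the loss. Within a group, the marginal probabilities differ by a factor of at most 12.

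Condition on the first half of the data. By Chernoff's bound, each block satisfies $\Pi(B)\lesssim(m_B+\ell)/n$ except with probability $e^{-5\ell}$. A discarded block then contributes $O(\alpha^2d_B\ell/n)$. A retained block contributes $\Pi(B)\|\Delta\|_\Gamma^2$, and it satisfies
\begin{equation}\label{eq:scale}
\Pi(B)\,\zeta\lesssim R^2d_B\ell^3/n,\qquad \Pi(B)\,\mu^2\lesssim\sigma^2d_B\ell/n .
\end{equation}
We claim that, on the event of Proposition~\ref{prp:block},
\begin{equation}\label{eq:claim}
\Pi(B)\|\Delta\|_\Gamma^2\lesssim(R^2\ell^3+r\sigma^2\ell)\frac{d_B}{n}+\min(1,\chi)\,\sigma R\sqrt{\frac{d_B\ell}{n}} .
\end{equation}
Let $p',q'$ be the marginals of $\Pi'$ and put $s=\{p'(I)q'(J)\}^{1/2}$. Since $\|Q(\Pi')\|\le\chi$, we have $|\Pi'(B)-s^2|\le\chi s$.

If $s\le2\chi$, then $\Pi(B)\lesssim\min(1,\chi^2)$. Now \eqref{eq:claim} follows from Proposition~\ref{prp:block}(i) and \eqref{eq:scale}.

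Suppose that $s>2\chi$, and put $\beta=\chi/s<1/2$. Then $\Pi(B)\asymp\Pi'(B)\asymp s^2$. So the restriction $\Gamma'$ of $\Pi'/s^2$ to $B$ satisfies $\Gamma'\asymp\Gamma$ entrywise. Let $a=p'(\cdot\mid I)$ and $b=q'(\cdot\mid J)$, so that $a_i\asymp1/|I|$ and $b_j\asymp1/|J|$. For a matrix $\Lambda$ on $B$, write $[\![\Lambda]\!]=\|(\Lambda_{ij}/\sqrt{a_ib_j})\|_{(r)}$. After this normalization, $\Gamma'-ab^T$ becomes a submatrix of $Q(\Pi')/s$. Hence
\[
[\![\Gamma'-ab^T]\!]\le\beta .
\]
Let $a',b'$ be the row and column sums of $\Gamma'$. Applying the normalized matrix to the unit vector $(\sqrt{b_j})$ shows that $\sum_i(a'_i-a_i)^2/a_i\le\beta^2$. The same holds for $b'$. Put $\omega^1=(a+a')/2$ and $\omega^2=(b+b')/2$. Expanding into rank-one terms gives
\[
[\![\omega^1(\omega^2)^T-\Gamma']\!]\le\beta+\beta/2+\beta/2+\beta^2/4\le3\beta .
\]
Apply Lemma~\ref{lem:key} to this difference, with weights $(a,b)$. Since $\omega\asymp w$, $(a,b)\le2\omega$ and $\Gamma'\asymp\Gamma$, we obtain \eqref{eq:rsc} with $\kappa_1$ depending only on $\kappa$. Moreover $\beta\sqrt{\Pi(B)}\lesssim\chi<1$. So Proposition~\ref{prp:block}(ii) and \eqref{eq:scale} give \eqref{eq:claim}.

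There are $O(\ell)$ groups on each side. Therefore $\sum_Bd_B\lesssim\ell d$ and $\sum_B\sqrt{d_B}\lesssim\ell^{3/2}\sqrt d$, and summing over the blocks gives the stated bound. There are at most $d^2/4$ blocks, so the failure probability is at most $(d^2+1)e^{-5\ell}\le1/n$. The loss never exceeds $4\alpha^2$, so the bound also holds in expectation.
\end{proof}

\begin{rmk}
The fast rate holds for every $\Pi$ within a constant factor of a product distribution, however uneven its marginals. Suppose that such a $\Pi$ also satisfies the assumption $\pi_{ij}\ge1/(\nu d_1d_2)$ of \cite{FLTZ}. Then the normalized squared Frobenius error is at most $\nu(\alpha\vee\sigma)^2\varepsilon_n$, up to logarithms. The leading term in \cite[Theorem 4.1(ii)]{FLTZ} grows with $\nu^2$ and with the largest marginal probability.
\end{rmk}

\subsection{Lower Bound}

For a sequence $\bar\rho_1\ge\bar\rho_2\ge\cdots\ge0$, let $\Theta(r,\bar\rho)$ be the set of pairs $(\Pi,M^0)$ with $\operatorname{rank}M^0\le r$, $\|M^0\|_\infty\le1$, and $\rho_k(\Pi)\le\bar\rho_k$ for all $k$.

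\begin{thm}\label{thm:low}
Let $d_1=d_2$ exceed an absolute constant, let $rd\le n\le d^{26/25}$, and let $1\le L\le d^{1/25}$. In both the Gaussian and the binary model, every estimator of degree at most $L$ satisfies
\[
\sup_{\Theta(r,\bar\rho)}\E\|\hM-M^0\|_\Pi^2\ge c\big\{\varepsilon_n+\min(1,\psi)\sqrt{\varepsilon_n}\big\},\qquad
\psi=\max_{1\le k\le r^2}\sqrt k\,\min\big(\bar\rho_k,\sqrt{d/n}\big).
\]
In the binary model, this remains true if the marginals of $\Pi$ are required to be within a suitable absolute constant factor of uniform.
\end{thm}

\begin{rmk}
Put $\bar\chi^2=\sum_{k\le r^2}\bar\rho_k^2$. If $\bar\rho_1\le\sqrt{d/n}$, then $\bar\rho_k^2\le\psi^2/k$ for $k\le r^2$, and so
\[
\psi^2\le\bar\chi^2\le(1+2\log r)\,\psi^2 .
\]
Thus Theorems~\ref{thm:up} and \ref{thm:low} agree up to logarithms. They also agree, at the slow rate, when $\Pi$ is unrestricted and in addition $n\le r^2d$. The lower bound is always $O(\sqrt r\,\varepsilon_n)$, so it shows a gap only for growing rank.
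\end{rmk}

In our hard instance, $M^0$ is proportional to the sum of two sign matrices, and $\Pi$ seldom samples the positions where they agree. This conceals the signal. The resulting bias in $\Pi$ is the entrywise product of the two matrices, and it can be spread over as many as $r^2/4$ small singular values. We first prove a general lemma for models of this kind.

Let $\cX$ be a finite set of \emph{types}, with the uniform measure. For a kernel $K$ on $\cX^2$, let $\|K\|$ be its operator norm on $L_2(\cX)$. Let $\nu$ be a probability measure on $\RR$. Let $W_y:\cX^2\to(0,4]$ be a measurable family of kernels whose row and column averages all equal 1. Put $K_y=W_y-1$, so that $|K_y|\le3$ and $\|K_y\|\le1$.

Give independent uniform types $X=(X_i,\tilde X_j)$ to $N_1\le N$ rows and $N$ columns. Put $\cZ=[N_1]\times[N]\times\RR$. Given $X$, let $Z_1,\dots,Z_n$ be i.i.d.\ on $\cZ\cup\{*\}$, with
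\[
\PP\big(Z_t\in\{(i,j)\}\times dy\mid X\big)=\pi_0\,W_y(X_i,\tilde X_j)\,\nu(dy).
\]
Assume that the remaining probability $\pi_*=\PP(Z_t=*\mid X)$ is always at least $1/2$.

\begin{lem}\label{lem:low}
Suppose that $0<\lambda\le1$ and
\[
\int\|K_y\|^2\,d\nu\le\lambda^2,\qquad \int(\min W_y)^{-1}d\nu\le V,\qquad n\pi_0N\lambda^2\le\frac18 .
\]
Let $x=x(X_{i_0},\tilde X_{j_0})\in[-1,1]$ have mean zero in each argument when the other is fixed. Then every $f(Z_1,\dots,Z_n)$ of degree at most $L$ satisfies
\[
\E(f-x)^2\ge\E x^2-\frac{CL^{15}V}{\lambda^{14}N}.
\]
\end{lem}

\begin{proof}
We construct a variable $U$ with $\E fU=\E fx$ for all such $f$. Then $\E(f-x)^2\ge\E x^2-\E U^2$, and it remains to bound $\E U^2$.

\emph{Step 1: the certificate.} For a tuple $z=(i_t,j_t,y_t)_{t\in T}\in\cZ^T$, write $W_z=\prod_tW_{y_t}(X_{i_t},\tilde X_{j_t})$, and define $K_z$ likewise. Define a bounded function $a$ by M\"obius inversion of the posterior mean:
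\begin{equation}\label{eq:mob}
\sum_{S\subseteq T}a(z_S)=\frac{\E[xW_z]}{\E W_z}.
\end{equation}
In particular $a(\emptyset)=0$. Given $X$, let $\mathcal J$ extend a function on $\cZ$ to $\cZ\cup\{*\}$ by choosing the value at $*$ that makes its mean zero. By Cauchy--Schwarz, $\mathcal J$ multiplies the squared $L_2$ norm by at most $1/\pi_*\le2$. Put
\[
U=\sum_{T\subseteq[n],\ 1\le|T|\le L}(\mathcal J^{\otimes T}a)(Z_T).
\]
By inclusion--exclusion, $f$ is a sum of functions $g(Z_T)$ with $|T|\le L$ that vanish whenever an argument equals $*$. For such a $g$, the terms of $U$ indexed by $S\not\subseteq T$ contribute zero to $\E[gU\mid X]$. On the support of $g$, the other terms equal $a(Z_S)$. Hence \eqref{eq:mob} gives $\E gU=\E gx$.

Given $X$, the terms of $U$ are orthogonal. Therefore
\begin{equation}\label{eq:norm}
\E U^2\le\sum_{k=1}^L\frac{(2n\pi_0)^k}{k!}\sum_{(i_t,j_t)_{t\le k}}\int a(z)^2\,\E W_z\;\nu^{\otimes k}(dy).
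\end{equation}

\emph{Step 2: the support of $a$.} Let $G(z)$ be the bipartite multigraph formed by the $k$ edges $(i_t,j_t)$ and one extra root edge $(i_0,j_0)$. Suppose that an edge $t$ lies outside the component of the root edge, or has a non-root endpoint of degree one. Then adding $t$ to any subtuple leaves the right side of \eqref{eq:mob} unchanged, so $a(z)=0$. If a root vertex meets no edge of $z$, the right side vanishes for all subtuples. Thus $a(z)\ne0$ only if $G(z)$ is connected and has minimum degree at least two.

Fix such a graph. Let $v$ be its number of non-root vertices, so that $s=k-v\ge1$ is its cycle rank. Call the two roots and all vertices of degree at least three \emph{junctions}. Since $\sum(\deg-2)=2s-2$, the number $u$ of junctions is at most $2s$. The edges of $z$ split into $h=s+u-2\le3s$ \emph{chains}. A chain is a path, possibly closed, whose ends are junctions and whose interior vertices are not.

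\emph{Step 3: the size of $a$.} Put $\lambda_y=(\|K_y\|^2+\lambda^2)^{1/2}\in[\lambda,\sqrt2]$. Consider the product of the kernels $K_{y_t}$ along a chain $P$, averaged over the interior types. Bound the end edges by 3 and the others by their operator norms. Whatever the types at the ends, the result is at most
\[
\Lambda_P=9\lambda^{-2}\prod_{t\in P}\lambda_{y_t}
\]
in absolute value. Next, expanding $K=W-1$ and using \eqref{eq:mob} gives, for every $T\subseteq[k]$,
\begin{equation}\label{eq:rec}
\E[xK_{z_T}]=\sum_{S\subseteq T}a(z_S)\,\E\big[W_{z_S}K_{z_{T\setminus S}}\big].
\end{equation}
Let $T$ be a union of chains. By Step 2, only nonempty unions of chains $S$ contribute. The interior types of the chains outside $S$ occur in no other factor, and $W>0$. So \eqref{eq:rec} implies
\[
|a(z_T)|\,\E W_{z_T}\le\prod_{P\subseteq T}\Lambda_P+\sum_{\emptyset\ne S\subsetneq T}|a(z_S)|\,\E W_{z_S}\prod_{P\subseteq T\setminus S}\Lambda_P .
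\]
If $T$ consists of $j$ chains, it follows by induction that the left side is at most $j^j\prod_{P\subseteq T}\Lambda_P$. Indeed, $1+\sum_{0<i<j}\binom ji(j-1)^i\le j^j$. Since $h\le\min(L,3s)$,
\[
|a(z)|\,\E W_z\le(9L/\lambda^2)^{3s}\prod_{t\le k}\lambda_{y_t}.
\]

Choose a spanning tree of $G(z)$ that contains the root edge. A product of kernels $W_y$ over a forest has mean 1. So $\E W_z$ is at least the product of $\min W_{y_t}$ over the $s$ edges outside the tree. Also $\int\lambda_y^2\,d\nu\le2\lambda^2$ and $\int\lambda_y^2(\min W_y)^{-1}d\nu\le2V$. Consequently
\begin{equation}\label{eq:one}
\int a(z)^2\,\E W_z\;\nu^{\otimes k}(dy)\le(2\lambda^2)^k\big(9^6L^6V\lambda^{-14}\big)^s .
\end{equation}

\emph{Step 4: counting.} A graph with parameters $k,s$ is specified by its non-root junctions, the ends and the length of each chain, and the interior vertices. The number of such graphs is therefore at most
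\[
\sum_{u=2}^{2s}(2N)^{u-2}(u^2k)^{3s}N^{v-(u-2)}\le(512L^9)^sN^{k-s}.
\]
Each arises from at most $k!$ sequences of positions. Put $\vartheta=512\cdot9^6L^{15}V/(\lambda^{14}N)$. If $\vartheta\le1/2$, then \eqref{eq:norm} and \eqref{eq:one} give
\[
\E U^2\le\sum_{k\ge1}(4n\pi_0N\lambda^2)^k\sum_{s\ge1}\vartheta^s\le2\vartheta .
\]
If $\vartheta>1/2$, the bound $\E(f-x)^2\ge\E x^2-2\vartheta$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
By \eqref{eq:minimax}, it suffices to prove the bound $c\min(1,\psi)\sqrt{\varepsilon_n}$. If $r=1$, then $\psi\le\sqrt{\varepsilon_n}$ and we are done. Let $r\ge2$, and put $N=d_1=d_2$ and $D=n/N$.

\emph{Step 1: parameters.} Let $k$ attain the maximum defining $\psi$. Let $b_0$ be the largest power of two not exceeding $r/2$, and $b$ the largest not exceeding $\min(\sqrt k,r/2)$. Put
\[
\theta_0=\min\{1,\ b\bar\rho_k,\ b/\sqrt D\}\asymp\min(1,\psi).
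\]
If $\theta_0<2\sqrt{b_0/D}$, then \eqref{eq:minimax} again suffices. Otherwise set
\[
\theta=1/\lceil1/\theta_0\rceil\in[\theta_0/2,\theta_0],\qquad \eta=\theta^{-1}\sqrt{b_0/D}.
\]
Both $\theta$ and $\eta$ lie in $[D^{-1/2},1]$. For a small absolute constant $c_0\le1/9$, put
\[
(\delta,\gamma)=(1,\,c_0\theta^2)\ \text{ in the Gaussian model},\qquad
(\delta,\gamma)=(\theta,\,c_0)\ \text{ in the binary model}.
\]
In both cases $\gamma\delta^2=c_0\theta^2$ and $\delta\ge\theta$.

\emph{Step 2: the instance.} A type is a tuple
\[
(u,s,s',a,a',a'')\in[1/\delta]\times\{\pm1\}^2\times[b]^2\times[b_0/b].
\]
Let $H$ and $H'$ be Hadamard matrices of orders $b$ and $b_0/b$. Marking the column type with tildes, define the kernels
\[
A=\mathbf 1\{u=\tilde u=1\}\,s\tilde s\,H_{a\tilde a}H'_{a''\tilde a''},\qquad
A'=\mathbf 1\{u=\tilde u=1\}\,s'\tilde s'\,H_{a'\tilde a'}H'_{a''\tilde a''},
\]
and let $G$ be their entrywise product. All three kernels have zero row and column averages. The kernels $A$ and $A'$ have rank $b_0$ and norm $\delta/\sqrt{b_0}$. The factor $H'$ cancels in $G$, which therefore has rank $b^2$ and norm $\delta/b$. Put
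\[
M=\frac{A+A'}4\in\Big\{0,\pm\frac12\Big\},\qquad W=1-(1-\eta)G\in[\eta,2].
\]
Then $W=\eta$ wherever $M\ne0$, and the mean of $M^2$ is $\delta^2/8$.

Give independent uniform types to the first $N_1=\lceil N/2\rceil$ rows and to all columns. For $i\le N_1$, let
\[
M^0_{ij}=M(X_i,\tilde X_j),\qquad \pi_{ij}=\pi_0W(X_i,\tilde X_j),\qquad \pi_0=\gamma/N^2 .
\]
These entries have total probability at most $2\gamma\le1/2$. On the other rows let $M^0=0$, and spread the remaining probability uniformly over their entries. Note that $\operatorname{rank}M^0\le2b_0\le r$.

\emph{Step 3: the canonical correlations.} Let $\mathcal E$ be the event that every type has relative frequency between $1/(2|\cX|)$ and $3/(2|\cX|)$, both among the first $N_1$ rows and among the columns. We have $|\cX|=4bb_0/\delta\lesssim D^{5/2}\lesssim N^{1/10}$. So Chernoff's bound gives $\PP(\mathcal E^c)\le\exp(-cN^{9/10})$.

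On $\mathcal E$, the matrix $(G(X_i,\tilde X_j))$ has spectral norm at most $\frac32N\delta/b$, and its row averages lie in $[-\frac12,\frac12]$. Hence $p_i\ge\gamma/(2N)$ for $i\le N_1$. Also $q_j\ge1/(2N)$ for all $j$. It follows that $(\pi_{ij}/\sqrt{p_iq_j})$ is a rank-one matrix plus a matrix of rank at most $b^2$ and norm at most
\[
\frac{\gamma}{N^2}\cdot\frac{2N}{\sqrt\gamma}\cdot\frac{3N\delta}{2b}=\frac{3\sqrt{c_0}\,\theta}{b}\le\bar\rho_k .
\]
Thus $\rho_1(\Pi)\le\bar\rho_k$, and at most $b^2\le k$ canonical correlations are nonzero. So $(\Pi,M^0)\in\Theta(r,\bar\rho)$ on $\mathcal E$. In the binary model $\gamma=c_0$, and all marginals are of order $1/N$.

\emph{Step 4: the average risk.} Let $P_0,P_+,P_-$ be the laws of the response at an entry with value $0,\frac12,-\frac12$. In both models, $\int(dP/dP')^2dP'\le e$ for any two of these laws $P,P'$. Put
\[
\nu=(1-\eta/2)P_0+(\eta/4)(P_++P_-).
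\]
Let $\phi_0,\phi_+,\phi_-$ be the densities of the three laws with respect to $\nu$, and let $W_y=W\phi_{\operatorname{sign}M}(y)$. We claim that $0<W_y\le4$ and
\begin{equation}\label{eq:K}
W_y-1=c_yG+\frac\eta4\{\phi_+(y)-\phi_-(y)\}(A+A')\qquad\text{with }|c_y|\le1 .
\end{equation}
In the binary model $\nu=P_0$, so $W_y=W(1+yM)=W+y\eta M$, which proves the claim. In the Gaussian model $\delta=1$, so $(A,A')$ is uniform on $\{\pm1\}^2$. Then $W_y$ is a positive function of this pair with mean 1, and \eqref{eq:K} is its Fourier expansion.

By \eqref{eq:K}, all row and column averages of $W_y$ equal 1. Since $\nu\ge P_0/2$, we have $\int\phi_\pm^2\,d\nu\le2e$. Using $\theta\le b/\sqrt D$, we get, for an absolute constant $C_1\ge1$,
\[
\int\|W_y-1\|^2d\nu\le C\delta^2\Big(\frac1{b^2}+\frac{\eta^2}{b_0}\Big)\le\frac{C_1\delta^2}{\theta^2D}.
\]
Let $\lambda^2$ be the minimum of the right side and 1. Then $\lambda^2\ge1/D$, and $n\pi_0N\lambda^2=\gamma D\lambda^2\le c_0C_1\le1/8$ if $c_0$ is small enough. By convexity, each of the three densities satisfies $\int\phi^{-1}d\nu\le e$. So we may take $V=3e/\eta\lesssim\sqrt D$.

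Replace each observation in a row $i>N_1$ by $*$. The conditional law of such an observation does not depend on $X$. Averaging $\hM_{ij}$ over these observations therefore keeps its degree at most $L$ and does not increase its mean squared error. By Lemma~\ref{lem:low}, for $i\le N_1$,
\[
\E(\hM_{ij}-M^0_{ij})^2\ge\frac{\delta^2}8-\frac{CL^{15}D^{15/2}}{N}\ge\frac{\delta^2}{16}.
\]
The last step uses $\delta^2\ge1/D$ and $L^{15}D^{17/2}\lesssim N^{47/50}$. Define
\[
\mathcal R(X)=\sum_{i\le N_1}\sum_{j\le N}\E\big[(\hM_{ij}-M^0_{ij})^2\mid X\big].
\]
Then $\E\mathcal R\ge N^2\delta^2/32$, and the risk on the instance $X$ is at least $\pi_0\eta\,\mathcal R(X)$.

\emph{Step 5: restriction to $\mathcal E$.} The law of one observation is a sum of terms that each depend on at most two types. Hence $\mathcal R$ lies in the space $\mathcal V$ spanned by functions of at most $4L$ types, and $\dim\mathcal V\le(2N|\cX|)^{4L}$. This space is invariant under permuting $\cX$ separately in each coordinate, and these permutations act transitively. So the squares of the elements of an orthonormal basis of $\mathcal V$ sum to the constant $\dim\mathcal V$. Therefore
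\[
\|\mathcal R\|_\infty^2\le\dim\mathcal V\cdot\E\mathcal R^2\le\dim\mathcal V\cdot\|\mathcal R\|_\infty\,\E\mathcal R .
\]
For large $N$ it follows that $\E[\mathcal R\mathbf 1_{\mathcal E^c}]\le\PP(\mathcal E^c)\dim\mathcal V\cdot\E\mathcal R\le\frac12\E\mathcal R$. Thus some $X\in\mathcal E$ has $\mathcal R(X)\ge N^2\delta^2/64$. Its instance belongs to $\Theta(r,\bar\rho)$ and has risk at least
\[
\frac{\gamma\delta^2\eta}{64}=\frac{c_0}{64}\,\theta\sqrt{\frac{b_0}{D}}\asymp\min(1,\psi)\sqrt{\varepsilon_n}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:con}

With suitable weights, the hybrid of the max-norm and the nuclear-norm adapts to an unknown sampling distribution. Its guarantee moves from the fast rate to the slow rate as the leading $r^2$ canonical correlations grow. In the range of Theorem~\ref{thm:low}, and for correlation profiles bounded by $\sqrt{d/n}$, no low-degree estimator improves on this guarantee by more than logarithmic factors.

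Two questions remain. Correlations larger than $\sqrt{d/n}$ enter the upper bound in full but are truncated in the lower bound. They may be visible in the sampling pattern, and a better algorithm might exploit them. Also, the two theorems concern different classes of procedures. We have not shown that the semidefinite program can be replaced by a low-degree estimator, or that the lower bound extends to all polynomial-time algorithms under a standard hardness assumption.

\appendix
\section{Proof of Lemma~\ref{lem:dev}}\label{app}

By scaling, consider the matrices with $\|A\|_{\max}\le1$. Let $\epsilon$ range over the $O(\ell)$ powers of two in $[1/m,1]$. The entries of $A$ are inner products among $d_B$ vectors in a unit ball. By the Johnson--Lindenstrauss lemma, these can be replaced by vectors of norm at most 2 in dimension $O(\ell/\epsilon^2)$, changing each inner product by at most $\epsilon/2$. Round the new vectors to an $\epsilon/10$-net of the ball of radius 2. This gives a fixed family of matrices, of log-cardinality $O(d_B\ell^2/\epsilon^2)$, that contains for every $A$ some $A'$ with $\|A-A'\|_\infty\le\epsilon$.

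For a fixed set $E$ of positions, Chernoff's bound gives $\Gamma(E)\le2\hat\Gamma(E)+8x/m$ with probability at least $1-e^{-x}$. Apply this to all the sets $\{|A'|\ge2\epsilon\}$ and take a union bound. With probability at least $1-e^{-5\ell}$, for all $A$ and $\epsilon$,
\[
\Gamma(|A|\ge3\epsilon)\le2\hat\Gamma(|A|\ge\epsilon)+\frac{Cd_B\ell^2}{m\epsilon^2}.
\]
Multiply by $\epsilon^2$ and sum over $\epsilon$. For $|x|\le1$ we have
\[
x^2\le\frac{36}{m^2}+36\sum_\epsilon\epsilon^2\mathbf 1\{|x|\ge3\epsilon\},\qquad
\sum_\epsilon\epsilon^2\mathbf 1\{|x|\ge\epsilon\}\le\frac43x^2 .
\]
Hence $\|A\|_\Gamma^2\le96\|A\|_{\hat\Gamma}^2+Cd_B\ell^3/m$. \qed

\end{document}
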